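\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\Mg}{M_{\rm mfg}}

\title{\LARGE \bf Linear-Quadratic Mean Field Games:\\ The Attainable Spectra and Detailed Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coefficient matrix of the equilibrium equations of a discounted linear quadratic (LQ) mean field game is in general not Hamiltonian. This paper asks which spectral constraints survive when the dynamics are fixed and the coupling is arbitrary. For every controllable system with an invertible state weight, we determine all attainable characteristic polynomials. Under a detailed balance condition, the spectrum stays symmetric and no coupling produces two equilibria. Otherwise only the zero trace survives, apart from one inequality in dimension two. In that case, for state dimension $n$, each degree of indeterminacy up to the sharp bound $n-1$ occurs on an open set of couplings, and $\binom{2n-1}{n}$ stationary linear equilibria can coexist.
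\end{abstract}

\section{Introduction}

Mean field game theory describes a large noncooperative population by a forward equation for the population and a backward equation for a representative agent \cite{HCM07,LL07}. Unique solvability is usually obtained by restricting the interaction, through smallness or monotonicity \cite{BZ21,BSYY16,HCM07}. For LQ models, finite horizon examples of nonuniqueness and an analysis of the associated nonsymmetric Riccati equations are given in \cite{HZ20}. Here we leave the interaction unrestricted and ask what the agents' own dynamics allow it to do.

We use the model of Chen and Huang \cite{CH18}. Agent $i$, $1\le i\le N$, has state $x_i\in\R^n$, with dynamics and cost
\begin{align*}
&dx_i=(Ax_i+Bu_i)dt+DdW_i,\\
&J_i=E\int_0^\infty e^{-\rho t}\big[|x_i-\Gamma x^{(N)}-\eta|_Q^2+u_i^TRu_i\big]dt .
\end{align*}
Here $x^{(N)}$ is the average state, the $W_i$ are independent Brownian motions, $\rho>0$, $Q$ and $R$ are symmetric, and $|x|_Q^2=x^TQx$. Write $M=BR^{-1}B^T$ and $A_\rho=A-\frac\rho2I$. A matrix is \emph{stable} if its eigenvalues have negative real parts, and \emph{hyperbolic} if none has zero real part. We keep the standing assumption of \cite{CH18}:

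(SA) $R>0$, the pair $(A,B)$ is stabilizable, and $\left[\begin{smallmatrix}A_\rho&-M\\-Q&-A_\rho^T\end{smallmatrix}\right]$ is hyperbolic.

It provides a symmetric solution $\Pi$ of
\begin{equation}\label{are}
\Pi A_\rho+A_\rho^T\Pi-\Pi M\Pi+Q=0
\end{equation}
for which $\cA=A_\rho-M\Pi$ is stable. The decentralized strategies are $u_i=-R^{-1}B^T(\Pi x_i+s)$, where
\begin{equation}\label{ode}
\frac{d}{dt}\begin{bmatrix}\bar x\\ s\end{bmatrix}
=\Big(\Mg+\frac\rho2I\Big)\begin{bmatrix}\bar x\\ s\end{bmatrix}
+\begin{bmatrix}0\\ Q\eta\end{bmatrix},\quad \bar x(0)=x_0,
\end{equation}
and
\[
\Mg=K(Q\Gamma),\qquad K(S)=\begin{bmatrix}\cA&-M\\ S&-\cA^T\end{bmatrix}.
\]
By an \emph{equilibrium} we mean a solution of \eqref{ode} which is $O(e^{rt})$ for some $r<\rho/2$. This is the class $C_{\rho/2}$ of \cite{CH18}.

Social optimization leads to $K(S)$ with a symmetric $S$. That matrix is Hamiltonian, and hyperbolicity alone gives existence and uniqueness \cite[Theorem 5]{CH18}. In the game, $Q\Gamma$ need not be symmetric, and \cite[Theorem 8]{CH18} assumes instead:

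(H0) $\Mg$ is hyperbolic and its stable invariant subspace is a graph $\{(x,Xx):x\in\R^n\}$.

This raises the question of how much of the Hamiltonian structure is really lost. For given $A,B,Q,R,\rho$, which spectra can $\Mg$ have as $\Gamma$ varies? For which dynamics does the theorem for social optimization remain true for the game?

\subsection{Approach and Contributions}

The answers depend on the following condition.

\begin{definition}
The dynamics are \emph{reversible} if $AM=MA^T$, and \emph{irreversible} otherwise.
\end{definition}

For stable $A$, this is detailed balance for the diffusion $dx=Ax\,dt+BR^{-1/2}dW$. It holds, for instance, for the symmetric drift and scalar control weight used in \cite{P15}.

Let $Q$ be invertible and $(A,B)$ controllable. Theorem \ref{spec} lists all characteristic polynomials of $\Mg$. Reversible dynamics give exactly the even monic polynomials of degree $2n$. Irreversible dynamics give all real monic polynomials of degree $2n$ whose roots sum to zero, except that one explicit inequality appears when $n=\operatorname{rank}B=2$.

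For irreversible dynamics, Theorem \ref{irr} then shows that every splitting of the spectrum from $(1,2n-1)$ to $(2n-1,1)$ occurs on an open set of couplings, and counts the resulting equilibria. Theorem \ref{bound} gives a sharp joint bound on the failures of existence and uniqueness. Finally, Theorem \ref{equiv} shows, without controllability, that the theorem for social optimization carries over to all couplings if and only if the dynamics are reversible.

The closest earlier results concern static output feedback, since choosing $S$ is a pole placement problem with $2n$ states, $n$ inputs and $n$ outputs. The assignability results of \cite{DW75,K75,W92} apply to generic systems, and \cite{HRW06} treats generic symmetric and Hamiltonian systems with complex symmetric feedback. Our systems lie in a proper algebraic subset of all systems, and we need real feedback, exact assignment and an answer for each $(A,B,R)$. The exception in dimension two is an instance of the real obstruction for two inputs and two outputs found in \cite{WH78}; see also \cite{EG02}.

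We reduce the problem to determinants of polynomial matrices and adapt the nilpotent-Jacobian method, which was introduced for sign patterns in \cite{DJOD00}. A monodromy argument then controls the eigenvectors. The idea of detecting a continuum of equilibria by counting stable eigenvalues is classical in economics \cite{BK80,BR94,KL85}.

Section \ref{s:spec} determines the spectra and Section \ref{s:eq} the equilibria. Section \ref{s:ext} removes the controllability assumption. Examples are given in Section \ref{s:num}, and Section \ref{s:con} concludes.

\section{Solution of the Inverse Eigenvalue Problem}\label{s:spec}

In this section and the next, $(A,B)$ is controllable and $m=\operatorname{rank}B$. Then $(\cA,M)$ is controllable, and $\cA M-M\cA^T=AM-MA^T$. Reversibility makes the range of $M$ invariant under $\cA$, and so forces $m=n$.

Let $\cP$ be the affine space of real monic polynomials of degree $2n$ with no $\lambda^{2n-1}$ term. Since $\operatorname{tr}K(S)=0$,
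\[
f_S(\lambda):=\det(\lambda I-K(S))\in\cP ,\qquad S\in\R^{n\times n}.
\]

\subsection{Preliminaries on Polynomial Matrices}

Fix integers $\kappa_1\ge\dots\ge\kappa_m\ge1$ with sum $n$. Put $\Lambda(\lambda)=\operatorname{diag}(\lambda^{\kappa_i})$ and $v_k(\lambda)=(1,\lambda,\dots,\lambda^{k-1})^T$. Let $\mathcal L$ be the space of real $m\times m$ polynomial matrices $L$ with $\deg L_{ij}\le\kappa_i+\kappa_j-2$. For $G\in\R^{m\times m}$ with zero trace, define the affine space
\[
\cM(G)=\Lambda(I+\lambda^{-1}G)\Lambda+\mathcal L .
\]
Each $P\in\cM(G)$ equals $\Lambda(I+\lambda^{-1}G+O(\lambda^{-2}))\Lambda$ as $\lambda\to\infty$, so $\det P\in\cP$. When $m=n$, the elements of $\cM(G)$ are $\lambda^2I+\lambda G+L$ with $L$ constant.

We call $P$ \emph{regular} if $\det:\cM(G)\to\cP$ has a surjective derivative at $P$. We call $G$ \emph{universal} if every $f\in\cP$ is the determinant of a regular element of $\cM(G)$.

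\begin{lemma}\label{scale}
Let $P_0\in\cM(G_0)$ be regular with $\det P_0=\lambda^{2n}$. A matrix $G$ with zero trace is universal if either

i) $G_0=0$; or

ii) $m=n$, and there are real matrices $G_\varepsilon$ similar to $\varepsilon G$ with $G_\varepsilon\to G_0$ as $\varepsilon\downarrow0$.
\end{lemma}

\begin{proof}
By the implicit function theorem, for all $(G',f')$ near $(G_0,\lambda^{2n})$ with $\operatorname{tr}G'=0$ and $f'\in\cP$, some regular element of $\cM(G')$ has determinant $f'$.

Given $f\in\cP$, let $f_\varepsilon(\lambda)=\varepsilon^{2n}f(\lambda/\varepsilon)$, which tends to $\lambda^{2n}$. For small $\varepsilon$, a regular element of $\cM(\varepsilon G)$ has determinant $f_\varepsilon$. In case ii) we obtain it from $\cM(G_\varepsilon)$ by a constant similarity. Finally, $P\mapsto\Lambda(\varepsilon)P(\lambda/\varepsilon)\Lambda(\varepsilon)$ is an affine bijection from $\cM(G)$ to $\cM(\varepsilon G)$. It acts on determinants by the affine bijection $f\mapsto f_\varepsilon$, so its inverse gives the required regular element.
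\end{proof}

\begin{lemma}\label{under}
If $m<n$, every $G$ with zero trace is universal.
\end{lemma}

\begin{proof}
If $m=1$, then $G=0$ and $\cM(0)=\cP$. Let $m\ge2$ and note that $\kappa_1\ge2$. We construct $P_0$ for Lemma \ref{scale} i). Below, $i,j$ range over $2,\dots,m$.

Choose distinct nonzero real numbers $\mu_j$ with
\begin{equation}\label{gen}
\frac n{\mu_j}-\sum_{i\ne j}\frac{\kappa_i}{\mu_j-\mu_i}\ne0\quad\text{for all }j .
\end{equation}
This is possible because each left side is a nonzero rational function. Put $a_j(\mu)=(\mu-\mu_j)^{\kappa_j}$ and $a=\prod_ja_j$, and expand
\[
\frac{\mu^n}{a(\mu)}=d(\mu)-\sum_j\frac{\ell_j(\mu)}{a_j(\mu)},\qquad \deg\ell_j<\kappa_j ,
\]
where $d$ is monic of degree $\kappa_1$. Then $-\ell_j$ is the Taylor polynomial of order $\kappa_j-1$ of $\mu^na_j/a$ at $\mu_j$. At that point this function is nonzero, and its logarithmic derivative is the left side of \eqref{gen}. Hence $\ell_j\ne0$, and $\deg\ell_j\ge1$ if $\kappa_j\ge2$.

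Now set $\mu=\lambda^2$ and
\[
P_0=\begin{bmatrix}d&1&\cdots&1\\ \ell_2&a_2&&\\ \vdots&&\ddots&\\ \ell_m&&&a_m\end{bmatrix}\in\cM(0).
\]
Then $\det P_0=a(d-\sum_j\ell_j/a_j)=\lambda^{2n}$. If the entries $(1,1)$, $(j,1)$ and $(1,j)$ are varied in the directions $p(\lambda)$, $q_j(\lambda)$ and $r_j(\lambda)$, the derivative of the determinant is
\begin{equation}\label{der}
a(\lambda^2)\Big[p-\sum_j\frac{q_j+r_j\ell_j(\lambda^2)}{a_j(\lambda^2)}\Big].
\end{equation}
The space $\mathcal L$ allows all $p$ of degree at most $2\kappa_1-2$ and all $q_j$ of degree at most $2\kappa_j-2$.

It also allows $r_j=\lambda^{\nu_j}$ with $\nu_j=2\kappa_j-1-2\deg\ell_j$. Indeed, $\nu_j=1$ if $\kappa_j=1$ and $\nu_j\le2\kappa_j-3$ otherwise, so $\nu_j\le\kappa_1+\kappa_j-2$ in both cases. The $j$th numerator in \eqref{der} can therefore be any polynomial of degree less than $2\kappa_j$. The denominators are pairwise coprime, so by partial fractions \eqref{der} can be any polynomial of degree at most $2n-2$. Thus $P_0$ is regular.
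\end{proof}

\begin{lemma}\label{full}
If $m=n\ge3$, every nonzero skew-symmetric $G$ is universal.
\end{lemma}

\begin{proof}
For a monic polynomial $a$ of degree $k$, let $C_a$ be the companion matrix with $(\mu I-C_a)v_k(\mu)=a(\mu)e_k$. Here the $e_i$ are coordinate vectors of the appropriate size. Let $a,b$ be real and monic of degrees $n-2$ and $2$, let $\Theta\in\R^{(n-2)\times2}$, and with $\mu=\lambda^2$ put
\[
P=\begin{bmatrix}\mu I-C_a^T&\lambda e_1e_1^T+\Theta\\ \lambda e_2e_{n-2}^T&\mu I-C_b\end{bmatrix}.
\]
Then $P\in\cM(G_0)$, where $G_0$ has ones in positions $(1,n-1)$ and $(n,n-2)$ and zeros elsewhere. The lower left block has rank one, so taking a Schur complement gives
\begin{align*}
\det P&=ab-\lambda\,v_{n-2}(\mu)^T(\lambda e_1e_1^T+\Theta)v_2(\mu)\\
&=a(\mu)b(\mu)-\mu-\lambda\,v_{n-2}(\mu)^T\Theta v_2(\mu).
\end{align*}
Define $P_0$ by $\Theta=0$ and a real factorization $ab=\mu^n+\mu$. Then $\det P_0=\lambda^{2n}$. Since $\mu^n+\mu$ has simple roots, $a$ and $b$ are coprime, and varying them gives all even polynomials in $\lambda$ of degree at most $2n-2$. Varying $\Theta$ gives all odd polynomials of degree at most $2n-3$. So $P_0$ is regular.

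It remains to check condition ii) of Lemma \ref{scale}. If $n=3$, then $G$ has simple eigenvalues $0,\pm i\omega$, and $\varepsilon G$ is similar to the companion matrix of $\lambda^3+\varepsilon^2\omega^2\lambda$. This tends to the nilpotent Jordan block of size three, which is similar to $G_0$.

If $n\ge4$, there are $y_1,y_2$ such that $y_1,y_2,Gy_1,Gy_2$ are independent. When $\operatorname{rank}G\ge4$, take them in two different invariant planes of the real normal form on which $G\neq0$. When $\operatorname{rank}G=2$, add two independent kernel vectors to the two vectors of a basis of the range. In a basis starting with $y_1,y_2$, the $(n-2)\times2$ block $G_{21}$ has rank two, and $\varepsilon G$ is similar to
\[
\begin{bmatrix}\varepsilon G_{11}&\varepsilon^2G_{12}\\ G_{21}&\varepsilon G_{22}\end{bmatrix}\longrightarrow\begin{bmatrix}0&0\\ G_{21}&0\end{bmatrix}.
\]
Both this limit and $G_0$ have rank two and square zero, so they are similar.
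\end{proof}

\subsection{The Reduction}

Write $M=B_0B_0^T$ with $B_0\in\R^{n\times m}$. From now on the $\kappa_i$ are the controllability indices of $(\cA,B_0)$, and $V=\operatorname{diag}(v_{\kappa_1},\dots,v_{\kappa_m})$ is an $n\times m$ polynomial matrix. The controller form \cite[Sec.~6.4]{K80} gives real constant matrices $T$, $F_h$, $F_l$, the first two invertible, such that $F=F_h\Lambda+F_lV$ satisfies
\begin{equation}\label{mfd}
(\lambda I-\cA)TV(\lambda)=B_0F(\lambda)
\end{equation}
and $\det F=\det F_h\det(\lambda I-\cA)$.

\begin{lemma}\label{red}
There are a skew-symmetric $G$ and an affine surjection $S\mapsto P_S$ from $\R^{n\times n}$ onto $\cM(G)$ such that $f_S=\det P_S$. If $m=n$, then $B_0GB_0^T=MA^T-AM$ for a suitable factor $B_0$.
\end{lemma}

\begin{proof}
We first arrange that $F_h=I$. Write $F_h=O\Delta$ with $O$ orthogonal and $\Delta$ lower triangular. As the $\kappa_i$ are nonincreasing, $U=\Lambda^{-1}\Delta^{-1}\Lambda$ and $U^{-1}$ are polynomial. The $j$th columns of $VU$ and $VU^{-1}$ have degree less than $\kappa_j$, so $VU=T_1V$ for a constant invertible $T_1$. Replacing $(T,B_0,F)$ by $(TT_1,B_0O,O^TFU)$ preserves $M$ and \eqref{mfd}. It gives $F_h=I$ and $\det F=\det(\lambda I-\cA)$.

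By a Schur complement,
\begin{align*}
f_S={}&\det(\lambda I-\cA)\det(\lambda I+\cA^T)\\
&\times\det\big[I+B_0^T(\lambda I+\cA^T)^{-1}S(\lambda I-\cA)^{-1}B_0\big].
\end{align*}
Using \eqref{mfd} at $\lambda$ and $-\lambda$, and $\det\Lambda(-1)=(-1)^n$, we obtain $f_S=\det P_S$ for
\[
P_S=\Lambda(-1)\big[F(-\lambda)^TF(\lambda)-V(-\lambda)^TT^TSTV(\lambda)\big].
\]
Expand $F=(I+\lambda^{-1}F_1+O(\lambda^{-2}))\Lambda$. The first term of $P_S$ then lies in $\cM(G)$ with $G=F_1-F_1^T$. The $(i,j)$ entry of the second term is $\pm v_{\kappa_i}(-\lambda)^T\hat S_{ij}v_{\kappa_j}(\lambda)$, where the $\hat S_{ij}$ are the blocks of $T^TST$. Hence the second term ranges over all of $\mathcal L$.

If $m=n$, then $V=I$, and \eqref{mfd} gives $T=B_0$ and $F_1=-B_0^{-1}\cA B_0$. This proves the last claim.
\end{proof}

\subsection{The Attainable Characteristic Polynomials}

When $Q$ is invertible, $S=Q\Gamma$ is an arbitrary real matrix. The next theorem then describes the spectra of $\Mg$.

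\begin{theorem}\label{spec}
Let $(A,B)$ be controllable and $\mathcal F=\{f_S:S\in\R^{n\times n}\}$.

i) If the dynamics are reversible, $\mathcal F$ consists of the even polynomials in $\cP$.

ii) If they are irreversible and $m=n=2$, $\mathcal F$ consists of the polynomials $\lambda^4+c_2\lambda^2+c_1\lambda+c_0$ with
\begin{equation}\label{ineq}
4c_0\le(c_2-\omega^2)^2+c_1^2/\omega^2,
\end{equation}
where $\omega^2=\det(AM-MA^T)/\det M$. This includes every $f\in\cP$ with a real root.

iii) In all other cases, $\mathcal F=\cP$.

In ii) and iii), there is a real $S_0$ with $f_{S_0}=\lambda^{2n}$ at which $S\mapsto f_S\in\cP$ has a surjective derivative.
\end{theorem}

\begin{proof}
We apply Lemma \ref{red}. In case i), $m=n$ and $G=0$, so $\mathcal F$ consists of the polynomials $\det(\lambda^2I+L)$ with $L\in\R^{n\times n}$ arbitrary. In case iii), either $m<n$, or $m=n\ge3$ and $G\ne0$. Lemma \ref{under} or Lemma \ref{full} gives both assertions.

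In case ii), $G=\omega J$ with $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $\omega\ne0$. Write $L=\tau I+wJ+\left[\begin{smallmatrix}u&v\\ v&-u\end{smallmatrix}\right]$. Then $\det(\lambda^2I+\lambda G+L)$ equals
\begin{equation}\label{sos}
(\lambda^2+\tau)^2+(\omega\lambda+w)^2-\delta
\end{equation}
with $\delta=u^2+v^2$. Every $f\in\cP$ has a unique representation \eqref{sos} with $\delta\in\R$, namely $\tau=(c_2-\omega^2)/2$, $w=c_1/(2\omega)$ and $\delta=\tau^2+w^2-c_0$. So $f\in\mathcal F$ if and only if $\delta\ge0$, which is \eqref{ineq}. A real root forces $\delta\ge0$. For $f=\lambda^4$ we have $\delta=\omega^4/4>0$, so $(u,v)\ne0$ and the derivative is surjective.
\end{proof}

\section{Existence and Multiplicity of Equilibria}\label{s:eq}

\subsection{The Two Defects}

Let $\mathcal W\subset\R^{2n}$ be the stable invariant subspace of $K=K(S)$, and let $k=\dim\mathcal W$. Denote
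\begin{align*}
Y&=\{x:(x,p)\in\mathcal W\text{ for some }p\},&\beta&=n-\dim Y,\\
Z&=\{p:(0,p)\in\mathcal W\},&\alpha&=\dim Z .
\end{align*}
Then $\alpha-\beta=k-n$. Condition (H0) says that $\Mg$ is hyperbolic and $\alpha=\beta=0$. The following standard observation does not need controllability.

\begin{lemma}\label{count}
Let $S=Q\Gamma$. For each $\eta$, the initial means $x_0$ admitting an equilibrium form an affine subspace of codimension $\beta$. For each such $x_0$, the equilibria form an affine space of dimension $\alpha$. Distinct equilibria have distinct $\bar x$.
\end{lemma}

\begin{proof}
With $z=e^{-\rho t/2}(\bar x,s)$, the equilibria are the exponentially decaying solutions of $\dot z=Kz+e^{-\rho t/2}(0,Q\eta)$. This equation has a solution $z_*$ equal to $e^{-\rho t/2}$ times a polynomial. The decaying solutions are thus $z_*+e^{Kt}w$, $w\in\mathcal W$. If two of them have the same $\bar x$, their difference solves $\dot p=-\cA^Tp$ and decays, so it is zero.
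\end{proof}

\begin{theorem}\label{bound}
Let $(A,B)$ be controllable. If $k\ge1$, in particular if $K$ is hyperbolic, then $\alpha+\beta\le n-1$.
\end{theorem}

\begin{proof}
A hyperbolic $K$ has $k\ge1$ because its trace is zero.

We first show that $Z\cap Y^\perp=\{0\}$. Suppose $p\ne0$ lies in this intersection. Let $w=(0,p)\in\mathcal W$ and let $\ell$ be the row vector $[p^T,0]$, which annihilates $\mathcal W$. By controllability, there is a least $j\ge0$ such that $q=(\cA^T)^jp$ has $Mq\ne0$. Induction gives $K^jw=(-1)^j(0,q)$ and $\ell K^j=[q^T,0]$. Therefore
\[
\ell K^{2j+1}w=(-1)^{j+1}q^TMq\ne0,
\]
which contradicts the invariance of $\mathcal W$. So $\alpha+\beta\le n$.

Suppose equality holds, so that $\R^n=Z\oplus Y^\perp$. For each $y\in Y$ there is a unique $Xy\in Y^\perp$ with $(y,Xy)\in\mathcal W$, and
\[
\mathcal W=\{(y,Xy):y\in Y\}\oplus(\{0\}\times Z).
\]
Invariance gives $MZ\subset Y$. The diagonal blocks of $K|_{\mathcal W}$ in this decomposition are $K_1=\cA-MX$ on $Y$ and $K_2=XM-\cA^T$ on $Z$. For $y\in Y$ and $p\in Z$, we have $(Mp)^TXy=0$ and $(XMp)^Ty=0$. Hence
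\[
p^TK_1y=p^T\cA y=-(K_2p)^Ty .
\]
The pairing $p^Ty$ on $Z\times Y$ is nondegenerate, so $\operatorname{tr}K_1+\operatorname{tr}K_2=0$. This is impossible, since $K|_{\mathcal W}$ is stable and $k\ge1$.
\end{proof}

\subsection{Reversible Dynamics}

\begin{proposition}\label{rev}
Let $(A,B)$ be controllable and the dynamics reversible. Then $\alpha=0$ for every $S$, and $\beta$ is the number of eigenvalues of $C=\cA^2-MS$ in $(-\infty,0]$, counted with multiplicity. Moreover, $\beta=0$ if and only if $K$ is hyperbolic. For $S=Q\Gamma$, we have $C=A_\rho^2+MQ(I-\Gamma)$.
\end{proposition}

\begin{proof}
As $M$ is invertible and $\cA M=M\cA^T$, the change of variables $(x,p)\mapsto(x,\cA x-Mp)$ turns $\dot z=Kz$ into $\ddot x=Cx$. Split $\R^n=E_0\oplus E_1$ according to whether the eigenvalues of $C$ lie in $(-\infty,0]$ or not. On $E_0$ all exponents have zero real part. On $E_1$, $C$ has a real square root $C_1$ with $-C_1$ stable, and the solutions are $e^{-C_1t}y+e^{C_1t}y'$. So the exponentially decaying solutions are exactly $e^{-C_1t}y$, $y\in E_1$. Thus $Z=\{0\}$ and $Y=E_1$, and $K$ is hyperbolic if and only if $E_0=\{0\}$. Finally, \eqref{are} and $A_\rho M=MA_\rho^T$ give $\cA^2=A_\rho^2+MQ$.
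\end{proof}

\subsection{Irreversible Dynamics}

The spectrum determines only $\alpha-\beta$. To determine the equilibria we also need the position of the eigenvectors. We call the first $n$ coordinates of a vector in $\mathbb C^{2n}$ its \emph{state part}.

\begin{lemma}\label{haar}
Let the dynamics be irreversible. For all $S$ in an open subset of $\R^{n\times n}$ of full measure, $K(S)$ is hyperbolic with simple eigenvalues, and the eigenvectors belonging to any $n$ different eigenvalues have independent state parts.
\end{lemma}

\begin{proof}
These properties define an open set. Irreversibility implies $n\ge2$, so there are $2n$ distinct real numbers with sum zero and $\lambda_i+\lambda_j\ne0$ for all $i,j$. By Theorem \ref{spec}, they are the roots of some $f_S$. Hence the discriminant of $f_S$ and the resultant of $f_S(\lambda)$ and $f_S(-\lambda)$ are nonzero polynomials in $S$. This gives simplicity and hyperbolicity for almost all real $S$.

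The set $\Omega$ of complex $S$ with nonzero discriminant is open, dense and connected. Let $\hat\Omega$ be its covering space consisting of the points $(S,\lambda_1,\dots,\lambda_{2n})$, where the $\lambda_i$ are the roots of $f_S$ in some order.

We claim that $\hat\Omega$ is connected. By the last assertion of Theorem \ref{spec}, the map $S\mapsto f_S$ has a holomorphic right inverse $\sigma$ near $\lambda^{2n}$ in the complexification of $\cP$. Take a small Euclidean ball about $0$ in the complex hyperplane $\sum_i\lambda_i=0$, and remove the hyperplanes $\lambda_i=\lambda_j$. The remaining set is connected and invariant under permutations. Its image under
\[
(\lambda_i)\mapsto\Big(\sigma\big(\textstyle\prod_i(\lambda-\lambda_i)\big),(\lambda_i)\Big)
\]
is a connected subset of $\hat\Omega$ containing a whole fiber. Every component of $\hat\Omega$ meets that fiber, which proves the claim.

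On $\hat\Omega$ the eigenvectors can be chosen locally holomorphically. The points where those of $\lambda_1,\dots,\lambda_n$ have dependent state parts therefore form an analytic subset. This subset is proper: $K(0)$ is hyperbolic with stable subspace $\mathbb C^n\times\{0\}$, so the stable subspace is a graph for all small $S\in\Omega$. By connectedness, the subset has empty interior.

Consequently, on a small ball in $\Omega$ about any real point, none of the $\binom{2n}n$ determinants of state parts vanishes identically. The real zeros of these holomorphic functions have measure zero.
\end{proof}

Consider also the nonsymmetric Riccati equation
\begin{equation}\label{nare}
X\cA+\cA^TX-XMX-Q\Gamma=0 .
\end{equation}
As is well known \cite{F02}, it says that the graph of $X$ is invariant under $\Mg$, which then acts on it as $\cA-MX$. We call a solution \emph{admissible} if $\cA-MX$ is stable. For $\eta=0$, the real admissible solutions are exactly the stationary linear laws $s=X\bar x$ that give an equilibrium from every $x_0$.

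\begin{theorem}\label{irr}
Let $(A,B)$ be controllable, $Q$ invertible and the dynamics irreversible.

i) For $\Gamma$ in an open set $\mathcal G$ of full measure, $\Mg$ is hyperbolic and
\[
\alpha=\max(k-n,0),\qquad\beta=\max(n-k,0).
\]
Equation \eqref{nare} then has exactly $\binom{2n}n$ complex solutions, of which $\binom kn$ are admissible (none if $k<n$).

ii) Each value $k\in\{1,\dots,2n-1\}$ is taken on a nonempty open subset of $\mathcal G$ on which all these solutions are real.

In particular, for each $1\le d\le n-1$, an open set of couplings gives a $d$-dimensional family of equilibria from every $x_0$. Another open set gives an equilibrium only for $x_0$ in an affine subspace of codimension $d$.
\end{theorem}

\begin{proof}
Let $\mathcal G$ consist of the $\Gamma$ for which $Q\Gamma$ is as in Lemma \ref{haar}. The state parts of the $k$ stable eigenvectors have rank $\min(k,n)$, which gives $\alpha$ and $\beta$. The $n$-dimensional complex invariant subspaces are spanned by $n$ eigenvectors, and all of them are graphs. This proves i).

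For ii), choose $2n$ distinct nonzero real numbers with sum zero, exactly $k$ of them negative. By Theorem \ref{spec}, they are the eigenvalues of $\Mg$ for some $\Gamma$. On a neighborhood of that $\Gamma$ the eigenvalues stay real and simple and keep their signs. This neighborhood meets $\mathcal G$, and the eigenvectors there can be chosen real. The last statement follows from Lemma \ref{count} with $k=n\pm d$.
\end{proof}

Taking $k=2n-1$ shows that every irreversible controllable system attains the bound of Theorem \ref{bound}, and that \eqref{nare} can have exactly $\binom{2n-1}n$ real admissible solutions.

\section{Extension to Stabilizable Systems}\label{s:ext}

\begin{theorem}\label{equiv}
Assume (SA) and let $Q$ be invertible. The following are equivalent:

i) $ABR^{-1}B^T$ is symmetric.

ii) For every $\Gamma$, the characteristic polynomial of $\Mg$ is even.

iii) For all $\Gamma,\eta,x_0$, there is at most one equilibrium.

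iv) Whenever $\Mg$ is hyperbolic, there is an equilibrium for all $\eta,x_0$.

v) Whenever $\Mg$ is hyperbolic, (H0) holds.
\end{theorem}

\begin{proof}
Apply one orthogonal change of coordinates to both $x$ and $p$ so that
\[
\cA=\begin{bmatrix}\cA_c&*\\0&\cA_u\end{bmatrix},\qquad M=\begin{bmatrix}M_c&0\\0&0\end{bmatrix},
\]
with $(\cA_c,M_c)$ controllable. Both $\cA_c$ and $\cA_u$ are stable, and i) is equivalent to $\cA_cM_c=M_c\cA_c^T$. In the order $x_u,(x_c,p_c),p_u$, the matrix $K(S)$ is block lower triangular with diagonal blocks
\[
\cA_u,\qquad K_c=\begin{bmatrix}\cA_c&-M_c\\ S_{cc}&-\cA_c^T\end{bmatrix},\qquad-\cA_u^T ,
\]
where $S_{cc}$ is the leading block of $S$. So $K$ is hyperbolic, or has an even characteristic polynomial, exactly when $K_c$ does.

A linear system forced by decaying exponentials with polynomial coefficients has a solution of the same form. Hence every $x_u(0)$ extends to a decaying solution of $\dot z=Kz$. Since $\cA_u$ is stable, the decaying solutions with $x_u=0$ correspond bijectively to those of $K_c$. It follows that $K$ and $K_c$ have the same $\alpha$ and $\beta$.

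If $M=0$, the block $K_c$ is absent and all five statements hold. Otherwise, the preceding results on $f_S$, $\alpha$ and $\beta$ apply to $K_c$, since their proofs use only that $\cA$ is stable, $M\ge0$ and $(\cA,M)$ is controllable. Also, $S_{cc}$ is arbitrary as $\Gamma$ varies. If i) holds, Theorem \ref{spec}, Lemma \ref{count} and Proposition \ref{rev} give ii)--v). If i) fails, Theorem \ref{irr} provides hyperbolic $K_c$ with $(\alpha,\beta)=(1,0)$ and with $(\alpha,\beta)=(0,1)$, so ii)--v) all fail.
\end{proof}

\section{Numerical Examples}\label{s:num}

The substitution $p\mapsto p+\Pi x$ leaves state parts unchanged and transforms $\Mg$ into
\[
\begin{bmatrix}A_\rho&-M\\-Q(I-\Gamma)&-A_\rho^T\end{bmatrix},
\]
so the computations below are exact. In all examples $n=2$ and $Q=I$. By Theorem \ref{bound}, the values $k=1,2,3$ then force $(\alpha,\beta)=(0,1),(0,0),(1,0)$, respectively.

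\begin{example}
Take the data of \cite[Example 6]{CH18},
\[
A=\begin{bmatrix}5&-5\\0&10\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad\Gamma_0=\begin{bmatrix}5&0\\2.5&5\end{bmatrix},
\]
with $\rho=2$ and $R=1$, and let $\Gamma=\theta\Gamma_0$, $\theta\ge0$. The characteristic polynomial is
\[
\lambda^4+(12.5\theta-99)\lambda^2-25\theta\lambda+1508-1200\theta .
\]
For $\theta=1$ it gives the eigenvalues reported in \cite{CH18}. A root meets the imaginary axis only at $\theta_*=377/300$, where a simple real root passes from right to left. Thus (H0) holds for $\theta<\theta_*$, while for $\theta>\theta_*$ every $x_0$ has a line of equilibria. Transposing $\Gamma$ replaces $\lambda$ by $-\lambda$. For $\theta>\theta_*$, only a line of initial means then admits an equilibrium.
\end{example}

\begin{example}
Let $\rho=R=1$, $\eta=0$ and
\[
A=\begin{bmatrix}0.5&1\\0&0.5\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad\Gamma=\begin{bmatrix}37&60\\0&-24\end{bmatrix}.
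\]
The characteristic polynomial is $\lambda^4-25\lambda^2-60\lambda-36$, with roots $-1,-2,-3,6$, and the eigenvectors have state parts $(1,\lambda)$. There are three stationary linear equilibria. In every equilibrium $\bar x(t)\to0$, so the multiplicity is not caused by the growth allowed in $C_{\rho/2}$.
\end{example}

\begin{example}
Let $B=R=I$, $A=\frac\rho2I+\varepsilon J$ and $\Gamma=\left[\begin{smallmatrix}2&1\\0&0\end{smallmatrix}\right]$. The characteristic polynomial is $(\lambda^2+\varepsilon^2)^2-2\varepsilon\lambda-1$. At $\varepsilon=0$ the dynamics are reversible and the roots are $\pm1,\pm i$. The roots $\pm i$ move with derivative $-1/2$ in $\varepsilon$. Hence an arbitrarily slow rotation $\varepsilon>0$ produces a line of equilibria from every $x_0$.
\end{example}

\section{Conclusion}\label{s:con}

The spectral symmetry behind LQ social optimization survives in the game, for all couplings, exactly under detailed balance. For all other controllable dynamics, the coupling can produce any self-conjugate spectrum with zero sum, subject to \eqref{ineq} when $m=n=2$. Nonexistence and continua of equilibria then both occur on open sets of couplings. We have not determined the attainable spectra for singular $Q$, nor which pairs with $\alpha,\beta>0$ occur on the exceptional null set of Theorem \ref{irr}.

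\end{document}
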